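\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,esint,times,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Pk}{\mathcal{P}}
\newcommand{\Om}{\Omega}
\newcommand{\eps}{\varepsilon}

\title{Discontinuity of the extremal shapes in the Blaschke--Santal\'o diagram of the diameter, the first Dirichlet eigenvalue and the volume}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the convex bodies of $\R^n$ that maximize the first Dirichlet eigenvalue for unit volume and given diameter. Planar simulations by Ftouhi suggested that they do not depend continuously on the diameter. We prove this in every dimension $n\ge2$: no continuous choice of maximizers exists, and at a critical diameter a maximizer of constant width coexists with a maximizer whose boundary contains a segment. In the plane this diameter is smaller than $1.192$, so the jump we find is different from the one observed numerically near $1.38$. We also prove that a continuous family of planar maximizers cannot leave the class of bodies of constant width cut by exactly $k$ lines, and that the smoothed nonagons suggested by the simulations are never optimal.
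\end{abstract}

\section{Introduction}

The Blaschke--Santal\'o diagram of three shape functionals is the set of values that they take simultaneously on a class of domains. Its boundary encodes the sharp inequalities between them. Since \cite{Bl,Sa}, such diagrams have been studied for geometric functionals, see \cite{DHP} and its references, and for spectral ones, see for example \cite{AF,FL,Fa}. In the spectral case the extremal shapes are rarely known, and much of the available information is numerical.

Let $\K$ be the class of convex bodies of $\R^n$, $n\ge2$, endowed with the Hausdorff distance. We write $V$, $P$, $d$, $w$ and $\lambda_1$ for the volume, the perimeter, the diameter, the minimal width and the first Dirichlet eigenvalue. The upper boundary of the diagram of $(d,\lambda_1,V)$ is the graph of
\begin{equation}\label{eq:g}
g(x):=\max\{\lambda_1(\Om)\ |\ \Om\in\K,\ V(\Om)=1,\ d(\Om)=x\},\qquad x\ge x_0,
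\end{equation}
where $x_0$ is the diameter of the ball of unit volume. We denote by $\M(x)$ the set of solutions of \eqref{eq:g}, and we set $\M:=\bigcup_{x>x_0}\M(x)$.

The planar diagram was introduced by Ftouhi \cite{F}. The best shapes he found are smoothed nonagons, with three flat sides, up to $x\approx1.38$, and symmetric slices of a disk, with two flat sides, beyond this value. They do not vary continuously with $x$. Delyon, Henrot and Privat \cite{DHP} had proved such a jump for the diagram in which the inradius replaces $\lambda_1$, by determining all the extremal sets. To our knowledge, no discontinuity has been proved for Problem \eqref{eq:g}.

Our main result establishes one in every dimension, without determining any maximizer.

\begin{theorem}\label{th:jump}
For every $n\ge2$, there exist $x^*>x_0$ and $\eps>0$ with the following properties.
\begin{enumerate}
\item The set $\M(x^*)$ contains a body of constant width and a body whose boundary contains a segment.
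\item For every $x>x^*$ and every $\Om\in\M(x)$, we have $w(\Om)\le(1-\eps)x$.
\item There are values $x>x_0$, arbitrarily close to $x_0$, for which all the elements of $\M(x)$ have constant width.
\item For every choice of $\Om_x\in\M(x)$, $x>x_0$, the function $x\mapsto w(\Om_x)$ is discontinuous at some point of $(x_0,x^*]$. In particular, $x\mapsto\Om_x$ is not continuous, even up to isometries.
\end{enumerate}
\end{theorem}

The jump comes from a dichotomy. Let $u_\Om$ be the positive first eigenfunction, normalized in $L^2$. If $\Om$ is not a ball, we set
\begin{equation}\label{eq:mu}
E(\Om):=\int_{\partial\Om}|\nabla u_\Om|^2,\qquad
\mu(\Om):=\frac{d(\Om)E(\Om)-4\lambda_1(\Om)}{d(\Om)P(\Om)-2nV(\Om)}.
\end{equation}
The denominator is positive by the isoperimetric and isodiametric inequalities.

\begin{theorem}\label{th:dichotomy}
For $n\ge2$ and $\Om\in\M$, the following assertions are equivalent:
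\begin{enumerate}
\item[(i)] $\Om$ has constant width;
\item[(ii)] $\Om$ is strictly convex;
\item[(iii)] $\|\nabla u_\Om\|^2_{L^\infty(\partial\Om)}<\mu(\Om)$.
\end{enumerate}
The maximizers that satisfy them form an open and closed subset of $\M$.
\end{theorem}

In the plane we can also count flat sides. A \emph{side} is a maximal segment of the boundary. Let $\Pk_k$ be the class of planar convex bodies $\Om$ that have exactly $k$ sides and are the intersection of $k$ half-planes with a body of constant width $d(\Om)$. Symmetric slices belong to $\Pk_2$ and smoothed nonagons belong to $\Pk_3$.

\begin{theorem}\label{th:plane}
Let $n=2$.
\begin{enumerate}
\item For every $k\ge0$, the set $\M\cap\Pk_k$ is open and closed in $\M$. Hence a continuous path in $\M$ that meets $\Pk_k$ stays in $\Pk_k$.
\item Maximizers of constant width have a $C^\infty$ boundary with positive curvature, and $x^*<\sqrt{2/(\pi-\sqrt3)}<1.192$.
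\item If the boundary of $\Om\in\M(x)$ contains two antipodal arcs of a circle of diameter $x$, then $\Om$ is centrally symmetric. In particular, the smoothed nonagons of \cite{DHP} are never maximizers.
\end{enumerate}
\end{theorem}

Some comments on these statements are in order.
\begin{itemize}
\item The mechanism is that a flat face cannot appear with an arbitrarily small size. The number $\mu$ is the Lagrange multiplier of the volume. If $|\nabla u_\Om|^2$ reaches $\mu$ on a curved part of the boundary, then cutting off a small cap is neutral at leading order and strictly profitable at the next one. We prove this without assuming any regularity of $\Om$.
\item The gain produced by localized perturbations is the idea that Lamboley, Novruzi and Pierre \cite{LNP1,LNP2} use to show that certain planar optimal shapes are polygonal. Bodies of constant width also appear in \cite{BHL,Bo}, in eigenvalue problems without a volume constraint.
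\item The planar jump at $x^*$ precedes the one observed in \cite{F}. Theorem \ref{th:plane} shows that a passage from $\Pk_3$ to $\Pk_2$ can only be a jump as well. We do not prove that this second passage takes place.
\end{itemize}

\textbf{Outline of the paper:} Section \ref{s:prelim} contains classical results and the optimality conditions. Section \ref{s:cap} estimates the effect of removing a cap. The three theorems are proved in Section \ref{s:proofs}. The appendix contains the proof of a regularity lemma.

\section{Preliminary results}\label{s:prelim}

We use the following notation.
\begin{itemize}
\item $B$ is the unit ball, $\omega_n=V(B)$ and $B_t=tB$.
\item $h_\Om$ is the support function of $\Om$ and $\nu$ is its outer unit normal. If the origin is interior to $\Om$, then $\gamma_\Om$ is its gauge function.
\item The function $u=u_\Om$ is extended by zero, and $q:=|\nabla u|^2$ on $\partial\Om$. Boundary integrals are taken with respect to $\mathcal H^{n-1}$.
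\item The positive constants $c$ and $C$ may change from line to line.
\end{itemize}

\subsection{Some known results on convex bodies and on $\lambda_1$}

\textbf{Regularity.} On a convex body, the Dirichlet problem with data in $L^2$ satisfies the $H^2$ estimate \cite[Chapter 3]{Gr}. Comparison with a slab shows that if $v\in H^1_0(\Om)$ and $-\Delta v\le M$, where $M\ge0$, then
\begin{equation}\label{eq:slab}
v\le M\,d(\Om)\operatorname{dist}(\cdot,\partial\Om).
\end{equation}
The norm $\|u_\Om\|_{W^{1,\infty}}$ is locally bounded on $\K$. Both $\lambda_1(\Om)$ and $u_\Om\in L^\infty(\R^n)$ depend continuously on $\Om$. Harmonic measure and surface measure have the same null sets \cite{Da}, and $\nabla u$ has nontangential limits, equal to its trace, almost everywhere.

\textbf{Shape derivatives.} If $\Phi_t=I+tX+o(t)$ in $W^{1,\infty}$, the derivatives of $V(\Phi_t(\Om))$ and $\lambda_1(\Phi_t(\Om))$ at $t=0$ are $\int_{\partial\Om}\langle X,\nu\rangle$ and $-\int_{\partial\Om}q\langle X,\nu\rangle$, see \cite[Chapter 5]{HP}. In particular,
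\begin{equation}\label{eq:rellich}
\int_{\partial\Om}q\,\nu=0,\qquad\int_{\partial\Om}q\,h_\Om(\nu)=2\lambda_1(\Om).
\end{equation}

\textbf{Convexity.} The function $u$ is log-concave, and $\lambda_1$ is convex with respect to Minkowski combinations \cite{BL}. The right derivative of $\lambda_1(\Om+tL)$ at $t=0$ is $-\int_{\partial\Om}q\,h_L(\nu)$, see \cite[Section 7]{Je}. Therefore
\begin{equation}\label{eq:subgrad}
\forall\,\Om,L\in\K,\qquad\lambda_1(L)\ge\lambda_1(\Om)-\int_{\partial\Om}q\,(h_L-h_\Om)(\nu).
\end{equation}

\textbf{Wulff shapes.} For $\psi\in C(\mathbb S^{n-1})$, let $[\psi]:=\{y\ |\ \langle y,\xi\rangle\le\psi(\xi)\text{ for all }\xi\}$, so that $h_{[\psi]}\le\psi$. By Aleksandrov's lemma \cite[Section 7.5]{Sc}, for continuous $\varphi$ the body $[h_\Om+t\varphi]$ tends to $\Om$ as $t\to0^+$, and its volume is $V(\Om)+t\int_{\partial\Om}\varphi(\nu)+o(t)$.

\textbf{Constant width.} We refer to \cite{CG} for the following facts. Every set of diameter at most $2$ lies in a body $W$ of constant width $2$. Such a body is strictly convex, and each of its boundary points lies on the boundary of a ball of radius $2$ containing $W$. In the plane $V(W)\ge2(\pi-\sqrt3)$, with equality only for Reuleaux triangles.

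\textbf{Two inequalities.} Faifman and Polterovich \cite[Theorem 1.1]{FP} proved that $t\mapsto\lambda_1(S^t\Om)$ is strictly log-convex for every $\Om\in\K$ and every positive definite matrix $S\ne I$ of determinant $1$. Brasco, De Philippis and Velichkov \cite{BDV} proved that
\begin{equation}\label{eq:FK}
V(\Om)^{2/n}\lambda_1(\Om)\ge\omega_n^{2/n}\lambda_1(B)+c_n\mathcal A(\Om)^2,
\end{equation}
where $\mathcal A(\Om)$ is the minimum of $V(\Om\triangle B')/V(\Om)$ over the balls $B'$ of volume $V(\Om)$.

\subsection{The slope of the eigenfunction at the boundary}

We need a version of $|\nabla u|$ that is defined at every boundary point. The construction is in the spirit of the boundary expansions used for free boundary problems \cite[Chapter 11]{CS}. If $z\in\partial\Om$ and $e$ is the inner unit normal of a supporting hyperplane at $z$, we set
$$A(z,e,t):=\frac{2n}{t^2}\fint_{\partial B_t}u(z+y)\langle y,e\rangle .$$

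\begin{lemma}\label{lem:slope}
There is a constant $C$, locally uniform in $\Om$, such that $A(z,e,t)+Ct^2$ is nondecreasing in $t$. The function $\beta_\Om(z):=\max_e\lim_{t\to0}A(z,e,t)$ has the following properties.
\begin{enumerate}
\item If $\Om_j\to\Om$, $z_j\in\partial\Om_j$ and $z_j\to z$, then $\limsup\beta_{\Om_j}(z_j)\le\beta_\Om(z)$.
\item We have $\beta_\Om=|\nabla u|$ almost everywhere, and at every point near which $\partial\Om$ is smooth. In the plane, $\beta_\Om=0$ at corners.
\end{enumerate}
Moreover, $E$ is continuous on $\K$, and so is $\mu$ away from balls.
\end{lemma}

\begin{proof}
Take $z=0$ and $e=e_n$. In $\R^n$, the distribution $\Delta u+\lambda_1u$ is a nonnegative measure carried by $\{y_n\ge0\}$. Green's formula gives, for almost every $t$,
$$\partial_tA=\frac{2}{\omega_nt^{n+1}}\int_{B_t}y_n\,\Delta u\ge-\frac{2\lambda_1}{\omega_nt^{n+1}}\int_{B_t}y_nu\ge-Ct .$$
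Hence $\lim_{t\to0}A=\inf_t(A+Ct^2)$ is an infimum of continuous functions of $(\Om,z,e)$. This shows that the maximum over $e$ is attained and proves the first assertion.

If the normal at $z$ is unique and $\nabla u$ has a nontangential limit there, then $u(z+ty)/t\to|\nabla u(z)|\langle y,e\rangle^+$, so $\beta_\Om(z)=|\nabla u(z)|$. At a planar corner of opening $\theta<\pi$, we compare $u$ with $Cr^{a}\cos(b\phi)$ in polar coordinates, where $1<a<b<\min(2,\pi/\theta)$. This gives $u=o(r)$, so $\beta_\Om=0$.

Since $E(\Om)=\sup_{t>0}(\lambda_1(\Om)-\lambda_1(\Om+tB))/t$, the functional $E$ is lower semicontinuous. If $\Om_j\to\Om$, the Jacobians of the radial parametrizations of the boundaries converge boundedly almost everywhere. The two assertions and Fatou's lemma then give $\limsup E(\Om_j)\le E(\Om)$.
\end{proof}

\subsection{A perturbation lemma}

It is convenient to fix the diameter and to let the volume vary. For $0<a\le\omega_n$, we consider
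\begin{equation}\label{eq:G}
G(a):=\max\{\lambda_1(\Om)\ |\ \Om\in\K,\ V(\Om)\ge a,\ d(\Om)\le2\}.
\end{equation}
The maximum exists by Blaschke's selection theorem.

If $d(\Om)\le2$ and $|t|$ is small, we set $T_t\Om:=[(1-t)h_\Om+t]$. For $t>0$ this is $(1-t)\Om+tB$, a perturbation used in \cite{F}. For $t<0$ it is an inner parallel body of $(1-t)\Om$. For both signs, $d(T_t\Om)\le2$, and \eqref{eq:rellich} and \eqref{eq:subgrad} give
\begin{equation}\label{eq:Tlambda}
\lambda_1(T_t\Om)\ge\lambda_1(\Om)-t\big(E(\Om)-2\lambda_1(\Om)\big).
\end{equation}
The volume of a parallel body is a primitive of its perimeter, and $P$ is continuous. Thus
\begin{equation}\label{eq:TV}
V(T_t\Om')=V(\Om')+t\big(P(\Om)-nV(\Om)\big)+o(t)\qquad\text{as }(\Om',t)\to(\Om,0).
\end{equation}

\begin{lemma}\label{lem:normal}
Every solution of \eqref{eq:G} has volume $a$ and diameter $2$. The function $G$ is continuous.
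\end{lemma}

\begin{proof}
If $V(\Om)>a$, a small contraction increases $\lambda_1$. If $d(\Om)<2$, then $t=0$ is a local maximum of $\lambda_1(S^t\Om)$, which contradicts the theorem of Faifman and Polterovich. The function $G$ is nonincreasing, and it is upper semicontinuous by compactness. It is right-continuous at $a<\omega_n$ because $V(T_t\Om)>a$ for small $t>0$.
\end{proof}

The solutions of \eqref{eq:G} are therefore the elements of $\M(2a^{-1/n})$, rescaled to have diameter $2$. From now on, a \emph{maximizer} is a solution of \eqref{eq:G} for some $a<\omega_n$. Up to translations, the maximizers whose volume lies in a compact subset of $(0,\omega_n)$ form a compact set. For a maximizer, we have $\mu=(E-2\lambda_1)/(P-nV)$.

\begin{lemma}[Perturbation lemma]\label{lem:EL}
Let $\Om$ be a maximizer and $\mu=\mu(\Om)$.
\begin{enumerate}
\item The image $\sigma_\Om$ of the measure $(\mu-q)\mathcal H^{n-1}|_{\partial\Om}$ under the Gauss map is nonnegative and even. In particular, $\mu>0$, and $q\le\mu$ almost everywhere on each open part of $\partial\Om$ that meets no segment of $\partial\Om$.
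\item If the origin is interior to $\Om$, and $L\in\K$ satisfies $L\supset\Om$ and $d(L)\le2$, then
\begin{equation}\label{eq:gauge}
\int_{\partial\Om}(\mu-q)\big(1-\gamma_L(y)\big)\langle y,\nu\rangle\le0 .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Om_t\to\Om$ as $t\to0^+$, with $d(\Om_t)\le2$ and $V(\Om_t)=V(\Om)+O(t)$. By \eqref{eq:TV}, we have $V(T_\tau\Om_t)=V(\Om)$ for some
$$\tau=\frac{V(\Om)-V(\Om_t)}{P(\Om)-nV(\Om)}+o(t).$$
Then $\lambda_1(T_\tau\Om_t)\le\lambda_1(\Om)$. By \eqref{eq:Tlambda} and the continuity of $E$, we obtain
\begin{equation}\label{eq:lagrange}
\lambda_1(\Om_t)+\mu V(\Om_t)\le\lambda_1(\Om)+\mu V(\Om)+o(t).
\end{equation}

1. Let $\varphi$ be continuous with $\varphi(\xi)+\varphi(-\xi)\le0$. The body $\Om_t=[h_\Om+t\varphi]$ has diameter at most $2$. Aleksandrov's lemma, \eqref{eq:subgrad} and \eqref{eq:lagrange} give $\int\varphi\,d\sigma_\Om\le0$. Taking $\varphi$ nonpositive, and then odd, shows that $\sigma_\Om$ is nonnegative and even. Thus $\mu P\ge E>0$. The pointwise bound follows because a point that lies on no segment of $\partial\Om$ shares its normals with no other point.

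2. Let $\Om_t$ be the body with gauge $\gamma_t=(1-t)\gamma_\Om+t\gamma_L$. It is convex and contained in $L$. It is the image of $\Om$ under $y\mapsto y\,\gamma_\Om(y)/\gamma_t(y)$, whose initial velocity is the Lipschitz field $(1-\gamma_L/\gamma_\Om)y$. Hence \eqref{eq:gauge} follows from \eqref{eq:lagrange} and the formulas for the shape derivatives.
\end{proof}

\section{Removing a small cap}\label{s:cap}

Let $\Om\in\K$, $z\in\partial\Om$ and $m>0$. We consider the following hypothesis.
\begin{itemize}
\item[(H)] The point $z$ lies on the boundary of a ball containing $\Om$. Moreover, $\beta_\Om(z)\ge m$, and $|\nabla u|\le m$ almost everywhere in a neighborhood of $z$ in $\partial\Om$.
\end{itemize}
A local maximum of the slope is automatically a point of second order regularity. This is the content of the next lemma, which is proved in the appendix.

\begin{lemma}\label{lem:reg}
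Assume (H). In suitable orthonormal coordinates $y=(y',y_n)$ centered at $z$, the body $\Om$ is locally the epigraph of a convex function $f$, and near the origin we have
\begin{equation}\label{eq:quad}
c|y'|^2\le f(y')\le C|y'|^2,\qquad|u(y)-my_n|\le C|y|^2\quad(y\in\Om).
\end{equation}
Moreover,
\begin{equation}\label{eq:dini}
\int_{\partial\Om\cap B_t}(m^2-q)=o(t^n)\qquad\text{as }t\to0.
\end{equation}
\end{lemma}

\begin{proposition}\label{prop:cap}
Assume (H). Set $\Om_s:=\Om\cap\{y_n\ge s^2\}$ and $v_s:=V(\Om\setminus\Om_s)$. For small $s>0$, we have $v_s\le Cs^{n+1}$ and
\begin{gather}
\lambda_1(\Om_s)\ge\lambda_1(\Om)+m^2v_s+cs^{n+2},\label{eq:gain}\\
E(\Om_s)\le E(\Om)+Cs^2,\qquad|P(\Om_s)-P(\Om)|\le Cs^2.\label{eq:stable}
\end{gather}
\end{proposition}

\begin{proof}
We write $\lambda=\lambda_1(\Om)$, $\lambda_s=\lambda_1(\Om_s)$, $u_s=u_{\Om_s}$ and $D=\Om\setminus\Om_s$. We identify the new face with $F=\{f\le s^2\}\subset\R^{n-1}$. By \eqref{eq:quad}, the set $F$ lies between two centered balls of radii $cs$ and $Rs$, with $R$ independent of $s$. Hence $v_s\le Cs^{n+1}$. We also have $u\le Cs^2$ in $D$.

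Let $Q(a,b)=\int_\Om(\langle\nabla a,\nabla b\rangle-\lambda ab)$ and $\psi=u-u_s$. Since $Q(u,\cdot)=0$ on $H^1_0(\Om)$,
\begin{equation}\label{eq:split}
\lambda_s-\lambda=Q(\psi,\psi)=\int_D|\nabla u|^2+\int_{\Om_s}|\nabla\psi|^2-\lambda\int_\Om\psi^2 .
\end{equation}
We estimate the three terms in turn.

\textit{\textbf{The energy in the cap:}} The field $X=2\partial_nu\,\nabla u-(|\nabla u|^2-\lambda u^2)e_n$ is divergence free, and $\langle X,\nu\rangle=q\nu_n$ on $\partial\Om$. The divergence theorem applied to $(s^2-y_n)X$ in $D$ gives
$$\int_Fq(y',f(y'))\,(s^2-f(y'))\,dy'=\int_DX_n\le\int_D(|\nabla u|^2+\lambda u^2).$$
Together with \eqref{eq:dini}, this yields
\begin{equation}\label{eq:t1}
\int_D|\nabla u|^2\ge m^2v_s-o(s^{n+2}).
\end{equation}

\textit{\textbf{The energy outside the cap:}} The region
$$Z=\{|y'|<2Rs,\ \ 0<y_n-\max(f(y'),s^2)<s\}\subset\Om_s$$
is the image of a cylinder of size $s$ under a uniformly bi-Lipschitz shear. On the bottom of $Z$, the function $\psi$ vanishes for $|y'|>Rs$. The trace and Poincar\'e inequalities give, after scaling,
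$$\int_F\psi^2\le Cs\int_Z|\nabla\psi|^2 .$$
On the face we have $\psi=u$. By \eqref{eq:quad}, $u(y',s^2)\ge ms^2/2$ for $|y'|\le c's$, if $c'$ is small enough. Thus $\int_F\psi^2\ge cs^{n+3}$, and
\begin{equation}\label{eq:t2}
\int_{\Om_s}|\nabla\psi|^2\ge cs^{n+2}.
\end{equation}

\textit{\textbf{The $L^2$ term:}} For every $\zeta\in H^1_0(\Om)$, an integration by parts in $\Om_s$ gives
\begin{equation}\label{eq:green}
Q(u_s,\zeta)=(\lambda_s-\lambda)\int_\Om u_s\zeta-\int_F|\nabla u_s|\,\zeta .
\end{equation}
The functions $u_s$ are uniformly Lipschitz and converge to $u$. Taking $\zeta=u$, we get $\lambda_s-\lambda\le Cs^{n+1}$.

Write $u_s=\alpha u+r$, with $\alpha>0$ and $r\perp u$ in $L^2$. Let $\zeta\in H^1_0(\Om)$ be the solution of $-\Delta\zeta-\lambda\zeta=r$ that is orthogonal to $u$. Then $\|\zeta\|_{H^2}\le C\|r\|_2$ and $Q(u_s,\zeta)=\|r\|_2^2$. The vertical chords of $\Om$ through $F$ have length bounded below. The one-dimensional Sobolev inequality on these chords gives
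$$\int_F|\zeta|\le\int_D|\partial_n\zeta|\le s^2\int_F\sup_{y_n}|\partial_n\zeta|\,dy'\le Cs^{2+\frac{n-1}2}\|\zeta\|_{H^2}.$$
By \eqref{eq:green}, we get $\|r\|_2\le Cs^{(n+3)/2}$. Since $1-\alpha\le1-\alpha^2=\|r\|_2^2$, it follows that
\begin{equation}\label{eq:t3}
\int_\Om\psi^2\le Cs^{n+3}.
\end{equation}
Inserting \eqref{eq:t1}, \eqref{eq:t2} and \eqref{eq:t3} into \eqref{eq:split} proves \eqref{eq:gain}.

\textit{\textbf{Proof of \eqref{eq:stable}:}} The body $\Om_s$ contains a homothetic copy of $\Om$ of ratio $1-Cs^2$, which gives the estimate on $P$.

The function $v=(u_s-u)^+$ belongs to $H^1_0(\Om_s)$ and satisfies $-\Delta v\le\lambda v+Cs^{n+1}$ in $\R^n$. The local maximum principle and \eqref{eq:t3} give $v\le Cs^2$. By \eqref{eq:slab}, we then have $v\le Cs^2\operatorname{dist}(\cdot,\partial\Om_s)$. Consequently, $|\nabla u_s|\le|\nabla u|+Cs^2$ almost everywhere on $\partial\Om_s\cap\partial\Om$. The weight $1+\nu_n$ is nonnegative and vanishes on the new face. Using \eqref{eq:rellich} for both bodies, we conclude that
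$$E(\Om_s)=\int_{\partial\Om_s}(1+\nu_n)|\nabla u_s|^2\le\int_{\partial\Om}(1+\nu_n)q+Cs^2=E(\Om)+Cs^2 .$$
\end{proof}

\begin{corollary}\label{cor:nocap}
If $\Om$ is a maximizer, then (H) does not hold at any point with $m^2\ge\mu(\Om)$.
\end{corollary}

\begin{proof}
Suppose that it does. By Steiner's formula and \eqref{eq:stable}, we have $V(T_t\Om_s)=V(\Om)$ for some
$$t=\frac{v_s}{P(\Om)-nV(\Om)}\big(1+O(s^2)\big)>0 .$$
Inequalities \eqref{eq:Tlambda}, \eqref{eq:gain} and \eqref{eq:stable} give
$$\lambda_1(T_t\Om_s)\ge\lambda_1(\Om)+\big(m^2-\mu(\Om)\big)v_s+cs^{n+2}-Cs^{n+3}.$$
For small $s$, this contradicts the maximality of $\Om$.
\end{proof}

\section{Proof of Theorems \ref{th:jump}, \ref{th:dichotomy} and \ref{th:plane}}\label{s:proofs}

\subsection{Proof of Theorem \ref{th:dichotomy}}

The assertions are invariant under scaling, so we take a maximizer $\Om$ of diameter $2$ with the origin in its interior. Let $W\supset\Om$ have constant width $2$. If $\Om$ does not have constant width, then $U:=\partial\Om\cap\operatorname{int}W$ is a nonempty open part of $\partial\Om$. By \eqref{eq:gauge},
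\begin{equation}\label{eq:U}
\int_U(\mu-q)(1-\gamma_W)\langle y,\nu\rangle\le0,\qquad\text{and}\qquad(1-\gamma_W)\langle y,\nu\rangle>0\ \text{ on }U .
\end{equation}
This shows that (iii) implies (i).

Assume (i). By Lemma \ref{lem:slope}, the function $\beta_\Om$ attains its maximum $m>0$ at some point $z$, and (H) holds there. Corollary \ref{cor:nocap} gives
\begin{equation}\label{eq:strict}
\max_{\partial\Om}\beta_\Om^2<\mu(\Om),
\end{equation}
which implies (iii). It is classical that (i) implies (ii).

Assume that (ii) holds and (i) fails. By Lemma \ref{lem:EL}, $q\le\mu$ almost everywhere. Then \eqref{eq:U} forces $q=\mu$ almost everywhere on $U$. By upper semicontinuity, $\beta_\Om^2\ge\mu$ everywhere on $U$. Choose $z_0\in U$ and an outer normal $\xi$ at $z_0$. By strict convexity, the points of $\Om$ farthest from $z_0-R\xi$ converge to $z_0$ as $R\to\infty$. For large $R$, such a point belongs to $U$ and satisfies (H) with $m^2=\mu$. This contradicts Corollary \ref{cor:nocap}.

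Finally, having constant width is a closed condition. Among maximizers it is equivalent to \eqref{eq:strict}, which is an open condition by Lemma \ref{lem:slope}. \qed

\subsection{Proof of Theorem \ref{th:jump}}

\textit{\textbf{Maximizers close to the ball:}} By \eqref{eq:rellich}, we have $\beta_B^2\equiv q_0:=2\lambda_1(B)/(n\omega_n)$. Let $Y\neq0$ be a spherical harmonic of degree $3$. For small $t>0$, the function $1+tY$ is the support function of a body $W_t$ of constant width $2$. Its radial function is $1+tY+O(t^2)$. Since $Y$ is orthogonal to affine functions, we have
$$0<\omega_n-V(W_t)\le Ct^2\qquad\text{and}\qquad\mathcal A(W_t)\ge ct .$$
By \eqref{eq:FK} and the convexity of $a\mapsto a^{-2/n}$, there exists $\kappa>0$ such that
\begin{equation}\label{eq:steep}
G(a)\ge\lambda_1(B)+(q_0+2\kappa)(\omega_n-a)\qquad\text{for $a$ close to $\omega_n$.}
\end{equation}

Suppose that for every $a<\omega_n$ close to $\omega_n$ there is a maximizer $\Om_a$ of volume $a$ that does not have constant width. By the equality case of the isodiametric inequality, $\Om_a\to B$ up to translations as $a\to\omega_n$. Theorem \ref{th:dichotomy} and Lemma \ref{lem:slope} give
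$$\mu(\Om_a)\le\max\beta_{\Om_a}^2\le q_0+\kappa$$
for $a$ close to $\omega_n$. Testing \eqref{eq:G} with $T_t\Om_a$, $t>0$, shows that the right Dini derivatives of $G$ at $a$ are at least $-(q_0+\kappa)$. Since $G$ is continuous, we obtain $G(a)\le\lambda_1(B)+(q_0+\kappa)(\omega_n-a)$. This contradicts \eqref{eq:steep} and proves the third assertion.

\textit{\textbf{The critical diameter:}} The minimal width of a convex body of unit volume is bounded in terms of $n$. Hence $w/d\le1/2$ on $\M(x)$ for large $x$. The set of $x>x_0$ for which $\M(x)$ contains a body of constant width is thus bounded. It is nonempty, and it is closed in $(x_0,\infty)$. Let $x^*$ be its maximum.

Let $I\subset(x_0,\infty)$ be a compact interval. By Theorem \ref{th:dichotomy}, the elements of $\bigcup_{x\in I}\M(x)$ that do not have constant width form a compact set, up to translations. So there exists $\eps_I>0$ such that
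\begin{equation}\label{eq:gap}
\forall x\in I,\ \forall\,\Om\in\M(x),\qquad w(\Om)=x\quad\text{or}\quad w(\Om)\le(1-\eps_I)x .
\end{equation}
Taking $I=[x^*,X]$ with $X$ large proves the second assertion.

A limit of elements of $\M(x)$ as $x\downarrow x^*$ belongs to $\M(x^*)$ and satisfies $w\le(1-\eps)x^*$. By Theorem \ref{th:dichotomy}, its boundary contains a segment. This proves the first assertion.

\textit{\textbf{Discontinuity:}} Take $x_1\in(x_0,x^*)$ as in the third assertion. If $x\mapsto w(\Om_x)$ is continuous on $[x_1,x^*]$, then \eqref{eq:gap} gives $w(\Om_{x^*})=x^*$. By the second assertion, the function is then discontinuous from the right at $x^*$. \qed

\subsection{Proof of Theorem \ref{th:plane}}

\subsubsection{The number of sides}

It suffices to prove that each $\M\cap\Pk_k$ is open in $\M$. Indeed, a limit in $\M$ of elements of $\M\cap\Pk_k$ is the intersection of a body of constant width with $k$ half-planes. After removing the redundant ones, it belongs to some $\Pk_l$, and openness gives $l=k$.

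The case $k=0$ is contained in Theorem \ref{th:dichotomy}. Let $\Om=W\cap H_1\cap\dots\cap H_k$ be a maximizer with $k\ge1$ sides and with the origin in its interior. Let $\Gamma$ be the complement in $\partial\Om$ of the open sides.

\textit{\textbf{Step 1: we have $\beta_\Om^2<\mu$ on $\Gamma$.}} Since $W$ is strictly convex, the endpoints of the sides are corners, where $\beta_\Om=0$. Near any other point $z\in\Gamma$, the boundaries of $\Om$ and $W$ coincide, and $q\le\mu$ almost everywhere by Lemma \ref{lem:EL}. If $\beta_\Om(z)^2\ge\mu$, then (H) holds with $m^2=\mu$, contrary to Corollary \ref{cor:nocap}.

\textit{\textbf{Step 2: an inequality on the sides.}} Parametrize a side by arc length $\tau\in(0,\ell)$. We claim that
\begin{equation}\label{eq:convexorder}
\int_0^\ell(\mu-q)\,\eta\,d\tau>0
\end{equation}
for every integrable convex function $\eta\ge0$ such that $\eta(\ell/2)=0$ and $\eta\not\equiv0$.

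Rotate the line of the side about the corner $\tau=0$ by a small angle $\theta$, in the direction in which it still supports $\Om$. Keeping $W$ and the other half-planes, we obtain a body $L\supset\Om$ of diameter $2$. The function $(1-\gamma_L)/\theta$ vanishes on the rest of $\partial\Om$. On the side, it converges boundedly to a positive multiple of $\tau$ as $\theta\to0$. Using \eqref{eq:gauge}, and arguing in the same way at the other corner, we get
$$\int_0^\ell(\mu-q)\,\tau\,d\tau\le0,\qquad\int_0^\ell(\mu-q)(\ell-\tau)\,d\tau\le0 .$$
On the other hand, $\int_0^\ell(\mu-q)\,d\tau\ge0$ because $\sigma_\Om\ge0$. Hence $\mu-q$ is orthogonal to affine functions.

On the side, $q$ is log-concave because $u$ is. It tends to $0$ at both ends and has mean $\mu$. So there are $0<\tau_1<\tau_2<\ell$ such that $q>\mu$ on $(\tau_1,\tau_2)$ and $q<\mu$ outside $[\tau_1,\tau_2]$. Let $p$ be the affine function equal to $\eta$ at $\tau_1$ and $\tau_2$. Then $(\mu-q)(\eta-p)\ge0$. Moreover $\eta\not\equiv p$, since a nonnegative affine function that vanishes at $\ell/2$ is zero. This proves \eqref{eq:convexorder}.

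\textit{\textbf{Step 3: nearby maximizers.}} Let $\Om_j\to\Om$ be maximizers, and let $W_j\supset\Om_j$ have constant width $2$. Near each compact part of the $i$-th open side, $\partial\Om_j$ is a graph over this side for large $j$. Let $H_i^j$ be a supporting half-plane of $\Om_j$ at the point of this graph lying over the midpoint. Then $H_i^j\to H_i$. We set
$$L_j:=W_j\cap H_1^j\cap\dots\cap H_k^j\supset\Om_j .$$
Every limit of $(W_j)$ is strictly convex, so its interior contains the open sides of $\Om$. Hence, near each compact part of the $i$-th open side and for large $j$, the gauge $\gamma_{L_j}$ is the linear function that defines $H_i^j$. In particular, $L_j$ has exactly $k$ sides. It remains to show that $\Om_j=L_j$ for large $j$.

Suppose that $\Om_j\ne L_j$ along a subsequence. Let $\pi_j$ be the probability measure on $\partial\Om_j$ proportional to $(1-\gamma_{L_j})\langle y,\nu\rangle\mathcal H^1$. We may assume that $\pi_j$ converges weakly to a probability measure $\pi_\infty$ on $\partial\Om$. By \eqref{eq:gauge} and Lemma \ref{lem:slope},
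\begin{equation}\label{eq:limit}
\int\beta_\Om^2\,d\pi_\infty\ge\limsup_j\int\beta_{\Om_j}^2\,d\pi_j\ge\lim_j\mu(\Om_j)=\mu .
\end{equation}
Over an open side, the restriction of $1-\gamma_{L_j}$ to $\partial\Om_j$ is a nonnegative convex function of $\tau$ that vanishes at $\ell/2$. The factor $\langle y,\nu\rangle\,d\mathcal H^1/d\tau$ converges locally uniformly to a positive constant. Convex functions that are locally bounded in $L^1$ have a locally uniformly convergent subsequence. Therefore $\pi_\infty=\eta\,d\tau$ on the open side, where $\eta\ge0$ is convex and integrable, and $\eta(\ell/2)=0$.

Steps 1 and 2 now give $\int(\mu-\beta_\Om^2)\,d\pi_\infty>0$. This contradicts \eqref{eq:limit} and proves the first assertion.

\subsubsection{Smoothness of the maximizers of constant width}

Let $\Om$ be a maximizer of constant width $2$. Its surface area measure is $R(\theta)\,d\theta$, where $R(\theta)+R(\theta+\pi)=2$. Let $q(\theta)$ be the value of $\beta_\Om^2$ at the point with normal angle $\theta$. The evenness of $\sigma_\Om$ says that $(\mu-q)R$ is $\pi$-periodic. Thus, almost everywhere,
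$$R(\theta)=\frac{2\,(\mu-q(\theta+\pi))}{2\mu-q(\theta)-q(\theta+\pi)} .$$
By \eqref{eq:strict}, the function $R$ lies between two positive constants. So $\partial\Om$ is $C^{1,1}$ and its Gauss map is bi-Lipschitz. Then $q$ is H\"older continuous, and the formula shows that $\partial\Om$ is $C^{2,\alpha}$. Iterating with the Schauder estimates gives $C^\infty$ regularity.

In particular, the body of constant width in $\M(x^*)$ is not a Reuleaux triangle. Hence $1>\frac12(\pi-\sqrt3)(x^*)^2$, which proves the second assertion.

\subsubsection{Antipodal circular arcs}

Suppose that the boundary of a maximizer $\Om$ contains two open arcs $\Sigma$ and $-\Sigma$ of the unit circle. The evenness of $\sigma_\Om$ gives $q(y)=q(-y)$ on $\Sigma$. So $u(y)-u(-y)$ solves the eigenvalue equation in $\Om\cap(-\Om)$, with zero Cauchy data on $\Sigma$. By Holmgren's theorem and analyticity, it vanishes in $\Om\cap(-\Om)$. It follows that $u(y)$ and $u(-y)$ both vanish on the whole boundary of this set. Since $u>0$ inside $\Om$, we get $\Om=-\Om$.

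The boundary of a smoothed nonagon of diameter $x$ consists of three segments and three pairs of antipodal arcs of circles of diameter $x$, see \cite{DHP}. Having three sides, it is not centrally symmetric, so it is not a maximizer. \qed

\subsection{Further comments and conclusion}

\begin{itemize}
\item By Lemma \ref{lem:normal}, the constraint $d(\Om)=x$ in \eqref{eq:g} can be relaxed to $d(\Om)\le x$, and it is always saturated. Hence $g$ is strictly increasing. This property was left open in \cite{F}, and it is a direct consequence of \cite{FP}.
\item The value of $x^*$ remains unknown. We also do not know whether $g$ has a corner there, or whether every planar maximizer belongs to one of the classes $\Pk_k$.
\item Theorem \ref{th:jump} has a consequence for computations. A method that follows one continuous branch of shapes, starting from the ball, cannot produce the whole upper boundary of the diagram in any dimension.
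\end{itemize}

\section*{Appendix: Proof of Lemma \ref{lem:reg}}

We put $z=0$ and choose for $e_n$ an inner normal that realizes $\beta_\Om(0)$. Let $\delta(y)$ be the distance from $y$ to $\R^n\setminus\Om$, so that $\delta\le y_n^+$. Fix $\rho>0$ such that $|\nabla u|\le m$ almost everywhere on $\partial\Om\cap B_\rho$.

\textit{\textbf{An upper bound for $u$:}} For a unit vector $\xi$, the function $\partial_\xi u$ is bounded in $\Om$ and has bounded Laplacian. It is the sum of the integral of its boundary values against harmonic measure and of a Green potential. The potential is at most $C\delta$ by \eqref{eq:slab}. Seen from $y\in\Om\cap B_{\rho/2}$, the harmonic measure of $\partial\Om\setminus B_\rho$ is at most $C\delta(y)$, by comparison with a half-ball centered at the nearest boundary point. Hence $|\nabla u|\le m+C\delta$ in $\Om\cap B_{\rho/2}$. By integration,
\begin{equation}\label{eq:upper}
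u\le m\delta+C\delta^2\qquad\text{in }B_{\rho/4}.
\end{equation}

Lemma \ref{lem:slope} gives $A(0,e_n,t)\ge m-Ct^2$, that is, $\fint_{\partial B_t}(my_n^+-u)y_n^+\le Ct^4$. Combining this with \eqref{eq:upper}, we get for small $t$
\begin{equation}\label{eq:means}
\fint_{\partial B_t}(y_n^+-\delta)\,y_n^+\le Ct^3,\qquad\fint_{\partial B_t}(my_n-u)^+\,y_n^+\le Ct^3 .
\end{equation}

\textit{\textbf{The boundary:}} As $t\to0$, the function $\delta(ty)/t$ converges to the distance to the complement of the tangent cone of $\Om$ at $0$. By the first inequality in \eqref{eq:means}, this cone is $\{y_n\ge0\}$. So the normal at $0$ is unique, and $\Om$ is locally the epigraph of a convex function $f=o(|y'|)$. The ball in (H) gives $f\ge c|y'|^2$.

Let $|b'|=t/4$, and let $p$ be a subgradient of $f$ at $b'$. Since $f(b')>0$, we have $p\ne0$. The set
$$\{y\in\partial B_t\ |\ y_n\ge t/2,\ \langle y',p\rangle\ge|p|t/4\}$$
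is a fixed positive fraction of the sphere. On this set $\langle p,y'-b'\rangle\ge0$. For small $t$, the supporting hyperplane at $(b',f(b'))$ therefore gives $\delta(y)\le y_n-f(b')$ there. The first inequality in \eqref{eq:means} yields $f(b')\le Ct^2$. By convexity, we also have $|\nabla f(y')|\le C|y'|$.

\textit{\textbf{The eigenfunction:}} The bound $u-my_n\le C|y|^2$ in $\Om$ follows from \eqref{eq:upper}. For the opposite bound, choose $C_1$ such that $my_n\le C_1t^2$ on $\partial\Om\cap B_t$ for all small $t$. The function
$$(my_n-u-C_1t^2)^+\mathbf 1_\Om$$
is continuous and subharmonic in $B_t$, and it vanishes for $y_n\le0$. For a pole in $B_{t/2}$, the Poisson kernel of the upper half-ball is at most $Ct^{-n}y_n$ on its spherical part. By the second inequality in \eqref{eq:means}, our function is at most $Ct^2$ in $B_{t/2}$. This proves \eqref{eq:quad}.

\textit{\textbf{The slope:}} The function $(|y|^2-ny_n^2)|y|^{-n-2}$ is harmonic away from the origin. Fix a small $r>0$. For $0<\eps<r$, let $\chi$ be the product of this function with a radial cutoff. We take the cutoff nonnegative, equal to $1$ for $\eps\le|y|\le r$, supported in $\eps/2\le|y|\le2r$, and with $j$-th derivatives $O(|y|^{-j})$. Green's formula for $u-my_n$ and $\chi$ gives
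$$\int_{\partial\Om}\chi\,\big(m|\nu_n|-|\nabla u|\big)=-\lambda_1\int_\Om u\chi-\int_\Om(u-my_n)\Delta\chi-m\int_{\partial\Om}y_n\,\partial_\nu\chi .$$
The three terms on the right are bounded independently of $\eps$:
\begin{itemize}
\item In the first one, $|u\chi|\le C|y|^{1-n}$.
\item In the second one, $\Delta\chi$ is supported in two dyadic annuli, where the integrand is $O(|y|^{-n})$ by \eqref{eq:quad}.
\item In the third one, $|\partial_n\chi|\le C|y_n||y|^{-n-2}$, because $\chi$ is even in $y_n$. On $\partial\Om$ we have $y_n\le C|y|^2$ and $|\nu+e_n|\le C|y|$. So the integrand is $O(|y|^{2-n})$, which is integrable on $\partial\Om$.
\end{itemize}
Similarly, $(1-|\nu_n|)\chi=O(|y|^{2-n})$ on $\partial\Om$, so we may replace $|\nu_n|$ by $1$ on the left. If $r$ is small, then $|y|^2-ny_n^2\ge|y|^2/2$ and $m-|\nabla u|\ge0$ almost everywhere on $\partial\Om\cap B_{2r}$. Letting $\eps\to0$, we obtain
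$$\int_{\partial\Om\cap B_r}\frac{m-|\nabla u|}{|y|^n}<\infty .$$
Since $0\le m^2-q\le2m(m-|\nabla u|)$, this implies \eqref{eq:dini}. \qed

\end{document}
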